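# Low-Multilinear-Rank Tensor Approximation at the Statistical Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best low-multilinear-rank approximation of a spiked Gaussian tensor, which is the maximum likelihood estimator of its signal, when the signal has a norm of order one. The answer is governed by *balanced* cores, whose unfoldings each have equal singular values. For every multilinear rank admitting such a core, we compute the limiting norm of the best approximation of pure noise. For balanced signals, we find the exact threshold and the limiting principal angles, and show that no estimator does better. For an arbitrary core, we give a necessary and sufficient condition for the maximum likelihood threshold to equal the information-theoretic one. Unless all the ranks are equal, this condition fails for almost every core. There is then an interval of signal strengths in which partial recovery is possible, yet the globally best approximation is asymptotically orthogonal to the signal.

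## 1. Introduction

A data tensor is commonly denoised by projecting each of its modes on a subspace of small dimension. Truncated multilinear SVD, higher-order orthogonal iteration and their variants all aim at the projection which retains the most energy. Under Gaussian noise this projection is the maximum likelihood estimator, and it is usually treated as the benchmark that one would use if computation were free. This paper determines when it deserves that role.

### 1.1 Maximum Likelihood Tensor Estimation

Consider the spiked model of order $d\geq3$,
$$T=P+\frac{1}{\sqrt N}W\in\mathbb R^{n_1\times\dots\times n_d},\qquad P=(X_1\otimes\dots\otimes X_d)H. \tag{1}$$
The entries of $W$ are independent $\mathcal N(0,1)$ variables, $X_\ell\in\mathbb R^{n_\ell\times r_\ell}$ has orthonormal columns, and $n_\ell/N\to c_\ell\in(0,\infty)$. The rank $r=(r_1,\dots,r_d)$ and the core $H\in\mathbb R^{r_1\times\dots\times r_d}$ are fixed. The estimator is
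$$\hat T\in\arg\min\{\|T-S\|:\ S\text{ has multilinear rank at most }r\}. \tag{2}$$

Lebeau, Chatelain and Couillet (2025) analyze this model near the computational threshold $\|P\|\asymp N^{(d-2)/4}$. They leave open the behavior of $\hat T$ near the statistical threshold $\|P\|\asymp1$. In that regime the informative solutions compete with the best fits of the noise, so the analysis has to be global.

### 1.2 Related Work

The rank-one symmetric model was introduced by Montanari and Richard (2014), and its Bayes-optimal error was found by Lesieur et al. (2017). The closest predecessor of our work is Jagannath, Lopatto and Miolane (2020). They prove that, in this model, maximum likelihood attains both the information-theoretic threshold and the optimal correlation. Goulart, Couillet and Comon (2022) and Seddik, Guillaud and Couillet (2021) describe informative critical points of rank-one problems through random matrices.

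For general multilinear rank, Zhang and Xia (2018) locate the statistical threshold up to constants, and Chen, Mourrat and Xia (2022) compute the mutual information. Piccolo (2023) and Qi and Decurninge (2025) study critical points in models with several spikes. These works do not determine the global optimum of (2) at the threshold.

The best rank-one approximation of pure noise is the ground state of a multi-species spherical spin glass; see Subag (2023), Dartois and McKenna (2024), Bates and Sohn (2025) and Stojnic (2025). Chen and Mourrat (2026) and Chen (2026) have since obtained variational formulas over paths for non-convex spherical models, the latter with vector spins. We do not use these formulas. Our questions require explicit values and a description of the optimizers.

Several ideas in our proofs are borrowed.

- The lifted Gaussian comparison of Appendix B appears for scalar overlaps in Stojnic (2025).
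- That a small perturbation makes overlap matrices symmetric is due to Panchenko (2018). It is used for comparison inequalities by Mourrat (2023) and in the preprint arXiv:2612.20278. We give a short direct proof of the version we need.
- Integration over bands around near-maximizers comes from Subag (2024), and the convexity argument we use there is in the spirit of Paouris and Valettas (2018).

### 1.3 Summary of Contributions

Call a core *balanced* if each of its unfoldings has orthogonal rows of equal nonzero length. Call $r$ *admissible* if a balanced core of size $r$ exists. This includes all equal ranks, and all ranks whose largest entry is at most half the product of the others.

- We give an explicit constant $E_\star$ which is the limiting norm of the best approximation of pure noise exactly when $r$ is admissible (Theorem 5).
- For balanced cores, we find the threshold and the limiting performance of $\hat T$ on both sides of it, and prove their optimality (Theorem 8).
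- For every core of admissible size, we decide whether $\hat T$ attains the information-theoretic threshold. For every unbalanced core, $\hat T$ is strictly suboptimal just above this threshold (Theorem 9).
- If the ranks are not all equal, maximum likelihood misses the threshold for almost every core (Corollary 10).

Section 2 introduces our tools. Section 3 treats noise and balanced signals, Section 4 treats arbitrary cores, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries on Tensors and Gaussian Channels

### 2.1 General Notations

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Random quantities converge in probability as $N\to\infty$. The positive constants $C,\kappa$ do not depend on $N$.

Operations on tuples of matrices $A=(A_1,\dots,A_d)$ act mode by mode, and $\|A\|^2=\sum_\ell\|A_\ell\|^2$. A tuple of scalars $q$ is identified with $(q_\ell I)_\ell$, and $\bar q=\prod_\ell q_\ell$. A *frame* of rank $r$ is a tuple $U$ with $U_\ell\in\mathbb R^{n_\ell\times r_\ell}$ and $U^\top U=I$. The uniform probability on frames is $dU$. An *overlap* is a tuple of matrices of spectral norm at most one.

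### 2.2 Tensors and Balanced Cores

Let $G^{(\ell)}$ be the mode-$\ell$ unfolding of $G$, and write $A\cdot G=(A_1\otimes\dots\otimes A_d)G$. Problem (2) is equivalent to
$$\Lambda(T)=\max_{\|G\|=1,\ U^\top U=I}\langle T,U\cdot G\rangle .$$
We denote any maximizer by $(\hat G,\hat U)$, so that $\hat T=\Lambda(T)\,\hat U\cdot\hat G$. The singular values of $X_\ell^\top\hat U_\ell$ are the cosines of the principal angles in mode $\ell$. By rotation invariance their law does not depend on $X$, which we take uniformly distributed whenever convenient.

**Definition 1 (Balanced core).** A nonzero core $G$ is *balanced* if $G^{(\ell)}G^{(\ell)\top}=\|G\|^2I/r_\ell$ for all $\ell$. It is *indecomposable* if $G=\Pi\cdot G+(I-\Pi)\cdot G$, for a tuple $\Pi$ of orthogonal projectors, forces $\Pi=0$ or $\Pi=I$.

If a balanced unit core splits in this way, both summands are balanced on the ranges of their projectors. Moreover $\operatorname{rank}\Pi_\ell=\theta r_\ell$ for all $\ell$, where $\theta=\|\Pi\cdot G\|^2$.

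**Remark 2 (Admissible ranks).** Complex balanced cores are known as locally maximally entangled states. When at least two ranks exceed one, Bryan, Reichstein and Van Raamsdonk (2018) prove that they exist if and only if
$$\prod_\ell r_\ell+\sum_{\emptyset\ne S\subset\{1,\dots,d\}}(-1)^{|S|}\gcd(r_\ell:\ell\in S)^2\geq0 .$$
Their existence is equivalent to that of a nonconstant homogeneous polynomial invariant under $\prod_\ell SL(r_\ell)$. The criterion also holds over $\mathbb R$, by the argument of Kempf and Ness (1979). Take a real tensor at which the invariant is nonzero, and minimize the norm over the closure of its real orbit. The minimizer is nonzero, and stationarity says that it is balanced.

### 2.3 Tools from Bayesian Inference

Suppose that we observe $Y=\Xi(X)+W/\sqrt N$, where $\Xi$ takes values in a Euclidean space and $W$ is standard Gaussian. Put
$$L_\Xi(X')=e^{N\langle Y,\Xi(X')\rangle-N\|\Xi(X')\|^2/2},\qquad Z_\Xi=\int L_\Xi(X')\,dX',\qquad f_N=\frac1N\mathbb E\log Z_\Xi .$$
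We write $L_H,Z_H$ when $\Xi(X)=X\cdot H$. Two standard facts will be used throughout.

**(I1)** $Z_\Xi$ is the likelihood ratio against pure noise, so $Nf_N\geq0$ is a relative entropy. Any other likelihood ratio $Z'$ satisfies $\mathbb E\log Z'(Y)\leq Nf_N$.

**(I2)** If $\Xi$ depends on a parameter, then $\dot f_N=\mathbb E\langle\mathbb E[\Xi|Y],\dot\Xi\rangle$. In particular, if one component of $\Xi$ is $\sqrt u\,a(X)$, then $\partial_uf_N=\frac12\mathbb E\|\mathbb E[a|Y]\|^2$ and $f_N$ is convex in $u$ (Guo, Shamai and Verdú, 2005).

For $q\in[0,1)$, define
$$J(q)=-q-\log(1-q),\qquad \psi(q)=\frac{q^2}{1-q}.$$

**Proposition 3 (Chen, Mourrat and Xia, 2022).** *Let $\Xi(X)$ be a finite list of tensors $(X_{\ell_1}\otimes\dots\otimes X_{\ell_k})K$, with $k\leq d$ and $K$ fixed. Write $\langle\Xi(X),\Xi(X')\rangle=\xi(X^\top X')$. Then*
$$f_N\to\max_{0\preceq Q_\ell\prec I}\ \frac12\Big\{\xi(Q)-\sum_\ell c_\ell\operatorname{Tr}J(Q_\ell)\Big\}.$$

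*Proof.* This specializes their Theorem 1.1; see Appendix A.2. ∎

For model (1), the function to be maximized is
$$\Phi_H(Q)=\frac12\langle H,Q\cdot H\rangle-\frac12\sum_\ell c_\ell\operatorname{Tr}J(Q_\ell).$$
Let $\Phi^*(H)\geq0$ be its maximum and $\mathcal M(H)$ its set of maximizers. For $H=\beta H_\circ$ with $\|H_\circ\|=1$, we have $\Phi^*(H)=0$ exactly when $\beta\leq\beta_{\rm IT}$, where
$$\beta_{\rm IT}^2=\min_{Q\neq0}\frac{\sum_\ell c_\ell\operatorname{Tr}J(Q_\ell)}{\langle H_\circ,Q\cdot H_\circ\rangle}. \tag{3}$$
The minimum is attained because $J(q)\geq q^2/2$ and $d\geq3$. By (I2), $\mathbb E\|\mathbb E[P|T]\|^2$ vanishes asymptotically below $\beta_{\rm IT}$ and stays positive above it. This is the *information-theoretic threshold*.

**Remark 4 (The core need not be known).** Suppose $\Phi^*(H)=4\kappa>0$. Draw $(H',X')$ with density proportional to $L_{H'}(X')$, where $H'$ ranges over a fine finite net of a ball containing $H$. With high probability the total mass exceeds $e^{3\kappa N}$. Since $\mathbb E[L_{H'}(X')|X]=e^{N\langle P,X'\cdot H'\rangle}$, the candidates with $\langle P,X'\cdot H'\rangle\leq\kappa$ carry mass at most $e^{2\kappa N}$ with high probability. The sample is therefore correlated with $P$.

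## 3. Analysis of the Best Approximation of Noise and of Balanced Signals

Our limits are expressed through one scalar equation. Put $\gamma_\ell=c_\ell r_\ell$ and, for $t>0$,
$$q_\ell(t)=\psi^{-1}\Big(\frac{t^2}{\gamma_\ell}\Big),\qquad \beta(t)=\frac{t}{\sqrt{\bar q(t)}},\qquad E(t)=t+\sum_\ell\sqrt{\gamma_\ell(1-q_\ell(t))}.$$
Let $t_\star>0$ solve
$$t^2=\sum_\ell\gamma_\ell J(q_\ell(t)),\qquad\text{that is,}\qquad\sum_\ell\frac J\psi(q_\ell(t))=1. \tag{4}$$
The solution exists and is unique because $(J/\psi)(q)=\frac12-\sum_{k\geq1}\frac{q^k}{(k+1)(k+2)}$ decreases from $\frac12$ to $0$.

We write $q^\star,\beta_\star,E_\star$ for the values at $t_\star$. Replacing $r$ by $\theta r$ leaves $q^\star$ unchanged and multiplies $t_\star,\beta_\star,E_\star$ by $\sqrt\theta$.

### 3.1 The Noise Level

**Theorem 5 (Best approximation of noise).** *Let $T=W/\sqrt N$. If $r$ is admissible, then $\Lambda(T)\to E_\star$ and $\hat G^{(\ell)}\hat G^{(\ell)\top}\to I/r_\ell$ for all $\ell$. Moreover, $\max_U\langle T,U\cdot G\rangle\to E_\star$ for every balanced unit core $G$. If $r$ is not admissible, then $\limsup\mathbb E\Lambda(T)<E_\star$.*

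*Proof.* See Appendix C. ∎

The constant depends only on the products $c_\ell r_\ell$. So, for admissible $r$, the best rank-$r$ approximation of noise is asymptotically as large as the best rank-one approximation of noise of size $n_1r_1\times\dots\times n_dr_d$.

The upper bound comes from a more precise estimate. For a frame $X$ of any fixed rank, a unit core $G$ of size $r$ and an overlap $M$, define
$$e(G,M)=\limsup_N\frac1{\sqrt N}\,\mathbb E\max_{U:\,X^\top U=M}\langle W,U\cdot G\rangle .$$

**Proposition 6 (Landscape bound).** *For all $G$ and $M$,*
$$e(G,M)\leq B(G,M):=t_\star+\sum_\ell\sqrt{c_\ell(1-q^\star_\ell)}\ \big\|(I-M_\ell^\top M_\ell)^{1/2}G^{(\ell)}\big\|_* .$$

*Proof.* See Appendix B. ∎

The Cauchy–Schwarz inequality for singular values gives
$$B(G,M)\leq B(G,0)\leq E_\star,\qquad B(G,M)\leq E_\star-\kappa\sum_\ell\|M_\ell G^{(\ell)}\|^2, \tag{5}$$
and $B(G,0)=E_\star$ holds exactly when $G$ is balanced.

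**Remark 7 (Other formats).** Theorem 5 applies to any class of tensors of multilinear rank at most $r$ which contains all multiples of the tensors $U\cdot G$ for one balanced $G$. Tensor trains with bond dimensions $k_\ell$ are an example. There $r_\ell=k_{\ell-1}k_\ell$, and $G$ is the product of the identity matrices on the bonds.

### 3.2 Reconstruction Performance for Balanced Signals

The map $t\mapsto\beta(t)$ is an increasing bijection from $[t_\star,\infty)$ to $[\beta_\star,\infty)$ (Lemma 13).

**Theorem 8 (Balanced signals).** *Let $H=\beta G$, where $G$ is a balanced unit core. Then $\beta_{\rm IT}=\beta_\star$.*

1. *If $\beta<\beta_\star$, then $\|\hat T\|\to E_\star$ and $X^\top\hat U\to0$.*
2. *If $\beta=\beta(t)$ with $t>t_\star$, then*
$$\|\hat T\|\to E(t),\qquad\frac{\langle P,\hat T\rangle}{\|P\|\|\hat T\|}\to\sqrt{\bar q(t)},\qquad X_\ell^\top\hat U_\ell\hat U_\ell^\top X_\ell\to q_\ell(t)I .$$

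*The limits in 2 are optimal. For uniform $X$, every unit-norm estimator $S$ and every frame-valued estimator $U$, even with knowledge of $H$, satisfy*
$$\limsup\mathbb E\langle P,S\rangle\leq\beta\sqrt{\bar q(t)},\qquad\limsup\mathbb E\|X_\ell^\top U_\ell\|^2\leq r_\ell q_\ell(t).$$

*Proof.* See Appendix C. ∎

All the principal angles thus jump at the same signal strength. Lebeau, Chatelain and Couillet run experiments with $c=(\frac16,\frac26,\frac36)$ and $r=(3,4,5)$, which is admissible. For these values, (4) gives $E_\star\approx3.31$, $\beta_\star\approx2.33$ and $q^\star\approx(0.77,0.61,0.51)$.

## 4. Maximum Likelihood with an Arbitrary Core

### 4.1 Comparison of the Two Thresholds

Let $H=\beta H_\circ$, where $H_\circ$ is any unit core. It need not have full multilinear rank, so overspecified ranks are included. Define the *maximum likelihood threshold*
$$\beta_{\rm ML}=\inf\{\beta>0:\ X^\top\hat U\not\to0\}.$$

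If $\Pi$ is a tuple of orthogonal projectors of ranks $\theta r_\ell$, testing (3) with $Q=q^\star\Pi$ gives
$$\beta_{\rm IT}^2\,\|\Pi\cdot H_\circ\|^2\leq\theta\beta_\star^2. \tag{6}$$
The cases of equality decide whether the two thresholds agree.

**Theorem 9 (Optimality of maximum likelihood).** *Let $r$ be admissible and let $H_\circ$ be any unit core of size $r$.*

1. *We have $\beta_{\rm ML}\geq\beta_{\rm IT}$. Equality holds if and only if (6) is an equality for some $\theta\in(0,1]$ and $\Pi$ such that either $\theta=1$ or $(1-\theta)r$ is admissible. In that case $\Pi\cdot H_\circ$ is balanced on the ranges of $\Pi$.*
2. *If $H_\circ$ is not balanced, there is $\varepsilon>0$ such that, for all $\beta\in(\beta_{\rm IT},\beta_{\rm IT}+\varepsilon)$,*
$$\liminf\mathbb E\min_{a\in\mathbb R}\|P-a\hat T\|^2>\limsup\mathbb E\|P-\mathbb E[P|T]\|^2 .$$

*Proof.* See Appendix E. ∎

**Corollary 10 (Generic failure).** *Let $r$ be admissible. If $\gcd(r_1,\dots,r_d)=1$, then $\beta_{\rm ML}=\beta_{\rm IT}$ exactly for balanced cores. If the $r_\ell$ are not all equal, then $\beta_{\rm ML}>\beta_{\rm IT}$ for almost every core.*

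*Proof.* Coprime ranks force $\theta=1$, which together with Theorem 8 gives the first claim.

For the second, suppose the thresholds agree and put $s=\theta r$. By Lemma 13(b), the $d$ blocks of $H_\circ$ with exactly one index outside the ranges of $\Pi$ vanish. For fixed $\Pi$, these are $\sum_\ell(r_\ell-s_\ell)\prod_{k\ne\ell}s_k$ independent linear conditions. Some $s_\ell$ exceeds one, so balance of $\Pi\cdot H_\circ$ is a further nontrivial algebraic condition.

The projectors depend on $\sum_\ell(r_\ell-s_\ell)s_\ell$ parameters, and balance implies $s_\ell\leq\prod_{k\neq\ell}s_k$. The exceptional cores therefore lie in a semialgebraic cone of positive codimension. ∎

### 4.2 Discussion on Signal Reconstructibility

At the threshold $\beta_{\rm IT}$, the data can be coupled with pure noise at vanishing Frobenius distance. Every nearly optimal fit then has a nearly balanced core, whatever the signal. The main step towards Theorem 9 restricts how such a fit can correlate with the signal.

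**Proposition 11 (Rigidity).** *Let $H$ be a core of any size with $\Phi^*(H)=0$. Let $G$ be a balanced unit core of size $r$, and suppose $\langle H,M\cdot G\rangle+e(G,M)\geq E_\star$.*

1. *The tensor $t_\star M\cdot G$ is a convex combination of tensors $Q\cdot H$ with $Q\in\mathcal M(H)$.*
2. *If $G$ is indecomposable and $M\neq0$, then $\langle H,M\cdot G\rangle\geq t_\star$.*

*Proof.* See Appendix D. ∎

So an indecomposable optimal fit either ignores the signal or collects at least $t_\star$ from it. Appendix E shows that only a balanced block of the signal can supply that much. For generic signals of unequal ranks there is no such block, and an exact solver for (2) returns a fit of the noise even though the estimator of Remark 4 succeeds.

## 5. Concluding Remarks

In rank one every core is balanced, which explains why maximum likelihood is optimal there. In higher rank, optimality at all signal strengths characterizes balanced cores, and optimality of the threshold alone is decided by Theorem 9.

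We have not computed $\beta_{\rm ML}$ when it exceeds $\beta_{\rm IT}$, nor the limiting angles for unbalanced cores. For non-admissible ranks we only bound the noise level from above.

## Appendix A. More Tools

### A.1 Concentration, Transport and Positivity

The injective norm of $W/\sqrt N$ is bounded in $L^2$ (see Lebeau, Chatelain and Couillet, 2025, Section 4.1). Hence $(G,U)\mapsto\langle T,U\cdot G\rangle$ is Lipschitz on bounded sets, with a random constant bounded in $L^2$. Any set of frames has $\delta$-nets of cardinality $e^{O(N)}$. By Gaussian concentration, the maxima and normalized log-integrals below deviate from their means by a fixed amount with exponentially small probability.

The frames with $X^\top U=M$ are those of the form
$$U=XM+V(I-M^\top M)^{1/2},\qquad V^\top V=I,\quad X^\top V=0. \tag{7}$$
It follows that $e$ is continuous. Using a finite net of pairs $(G,M)$, we also obtain
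$$\max_{G,U}\Big\{\tfrac1{\sqrt N}\langle W,U\cdot G\rangle-e(G,X^\top U)\Big\}\leq o(1). \tag{8}$$

The transport inequality of Talagrand (1996) states that a law at relative entropy $D$ from the standard Gaussian can be coupled with it at mean squared distance at most $2D$. By (I1) and Proposition 3,
$$\Phi^*(H)=0\ \Longrightarrow\ T\text{ can be coupled with pure noise }T_0\text{ so that }\mathbb E\|T-T_0\|^2\to0. \tag{9}$$

We also need the following form of Talagrand's positivity principle. On the unit sphere of $\mathbb R^D$, let $p(z)=v\sum_{k\geq1}2^{-k}x_k\langle g_k,z^{\otimes k}\rangle$. The $g_k$ are standard Gaussian tensors, the $x_k$ are uniform on $[0,1]$, and all are independent. Note that $\mathbb E\sup|p|\leq Cv\sqrt D$.

**Lemma 12 (Panchenko, 2007, Theorem 1).** *For every $\eta>0$ there is $v$ with the following property. For every $D$ and every probability $\nu$ on the sphere, two independent samples from the measure proportional to $e^p\nu$ satisfy $\mathbb P(\langle z^1,z^2\rangle\leq-\eta)\leq\eta$, the probability being averaged over $p$.*

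### A.2 Proof of Proposition 3

Theorem 1.1 of Chen, Mourrat and Xia (2022) concerns a random $\mathbf X\in\mathbb R^{N\times K}$ with $\|\mathbf X\|^2\leq NK$. One observes $\sqrt{2t/N^{d-1}}\,\mathbf X^{\otimes d}A$ and $\mathbf X\sqrt{2h}$ in standard Gaussian noise. Let $NF_N(t,h)$ be the log-likelihood ratio. Assume that $\mathbb EF_N(0,\cdot)$ converges to a $C^1$ function $F$, and that $\sup|F_N-\mathbb EF_N|\to0$ in $L^2$ on compact sets. Then
$$\mathbb EF_N(t,0)\to\sup_{Q\succeq0}\inf_{h\succeq0}\{F(h)-\langle h,Q\rangle+t\langle AA^\top,Q^{\otimes d}\rangle\}.$$

Rescaling $\Xi$, we may assume $N=1+\sum_\ell n_\ell$. Take $t=\frac12$ and $\mathbf X=\sqrt N\operatorname{Diag}(1,X_1,\dots,X_d)$. Each column of $A$ encodes one tensor of the list, padded to order $d$ with the constant block.

The law of $F_N$ given $\mathbf X$ does not depend on $\mathbf X$. The concentration hypothesis thus follows from Gaussian concentration and the Lipschitz dependence on $(\sqrt t,\sqrt h)$.

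Let $h_0,\dots,h_d$ be the diagonal blocks of $h$. If the $X_\ell$ had independent $\mathcal N(0,1/n_\ell)$ entries, the formula for Gaussian relative entropy would give
$$F(h)=h_0+\sum_\ell\Big[\operatorname{Tr}h_\ell-\frac{c_\ell}2\log\det\Big(I+\frac{2h_\ell}{c_\ell}\Big)\Big].$$
Such matrices are within $o(1)$ in $L^2$ of their polar factors, which are uniform. By (I2), the limit is the same for uniform frames.

Both $F$ and the interaction depend only on diagonal blocks, so the supremum can be restricted to block-diagonal $Q$. The constant block is optimally $Q_0=1$. The infimum over $h_\ell$ equals $-\frac{c_\ell}2\operatorname{Tr}J(Q_\ell)$ if $Q_\ell\prec I$, and $-\infty$ otherwise. ∎

### A.3 Maximizers of the Potential

**Lemma 13.**

*(a) Every $Q\in\mathcal M(H)$ satisfies*
$$H^{(\ell)}\Big(\bigotimes_{k\neq\ell}Q_k\Big)H^{(\ell)\top}=c_\ell Q_\ell(I-Q_\ell)^{-1},\qquad (Q\cdot H)^{(\ell)}H^{(\ell)\top}=c_\ell\psi(Q_\ell). \tag{10}$$

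*(b) If $q^\star\Pi\in\mathcal M(H)$ for nonzero orthogonal projectors $\Pi$, then $\Pi\cdot H$ is balanced on their ranges, and $(\Pi_1,\dots,I-\Pi_\ell,\dots,\Pi_d)\cdot H=0$ for all $\ell$.*

*(c) Let $\Phi^*(H)=0$ and let $\theta r$ have positive integer entries. If $Q\in\mathcal M(H)$ has ranks at most $\theta r_\ell$, then $\langle H,Q\cdot H\rangle\leq\theta t_\star^2$. Equality forces $Q=q^\star\Pi$ with projectors of ranks $\theta r_\ell$.*

*(d) The function $\beta(t)$ increases to infinity on $[t_\star,\infty)$. For a balanced unit core $G$, we have $\mathcal M(\beta G)=\{0\}$ if $\beta<\beta_\star$, and $\mathcal M(\beta(t)G)=\{q(t)\}$ if $t>t_\star$. Finally $\Phi^*(\beta_\star G)=0$, and its maximizers are the $q^\star\Pi$ with $G=\Pi\cdot G+(I-\Pi)\cdot G$.*

*Proof.* (a) As a function of $Q_\ell$ alone, $2\Phi_H$ equals $\operatorname{Tr}(SQ_\ell)-c_\ell\operatorname{Tr}J(Q_\ell)$ plus a constant, where $S\succeq0$ is the first left-hand side in (10). This function is strictly concave, with maximizer $S(c_\ell I+S)^{-1}$. The second identity follows on multiplying by $Q_\ell$.

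(b) By (10), $H^{(\ell)}(\bigotimes_{k\neq\ell}\Pi_k)H^{(\ell)\top}$ is a positive multiple of $\Pi_\ell$. This gives both claims.

(c) Write $\langle H,Q\cdot H\rangle=\theta t^2$. By (10), the mean of $\psi$ over the top $\theta r_\ell$ eigenvalues of $Q_\ell$ is $t^2/\gamma_\ell$. The function $J\circ\psi^{-1}$ is strictly concave, since $J'/\psi'=(1-q)/(2-q)$ decreases. As $\Phi_H(Q)=0$, Jensen's inequality gives $t^2\leq\sum_\ell\gamma_\ell J(q_\ell(t))$, that is, $t\leq t_\star$. Equality forces these eigenvalues to equal $q_\ell^\star$.

(d) Let $\varphi_\beta(q)=\beta^2\bar q-\sum_\ell\gamma_\ell J(q_\ell)$ on $[0,1)^d$. A nonzero maximizer has positive coordinates and is critical. Hence $q=q(t)$ and $\beta=\beta(t)$ for some $t$, and its value is
$$v(t)=t^2\Big[1-\sum_\ell\frac J\psi(q_\ell(t))\Big].$$
This is negative for $t<t_\star$ and has a positive derivative for $t\geq t_\star$. Criticality gives $v'=(\beta^2)'\bar q$, so $\beta$ increases on $[t_\star,\infty)$, and $\beta(t)\geq t$. The maximizers of $\varphi_\beta$ are therefore $0$ below $\beta_\star$, both $0$ and $q^\star$ at $\beta_\star$, and $q(t)$ above.

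Now express $G$ in eigenbases of the $Q_\ell$, whose eigenvalues we call $x_{\ell,i}$. Draw $(i_1,\dots,i_d)$ with probability $G_{i_1\dots i_d}^2$. Each $i_\ell$ is uniform because $G$ is balanced. Hence
$$2\Phi_{\beta G}(Q)=\mathbb E\,\varphi_\beta(x_{1,i_1},\dots,x_{d,i_d}),$$
and the claims follow from the scalar case. ∎

## Appendix B. Proof of Proposition 6

The Gaussian comparison below has the right sign only when overlap matrices are symmetric. We first show that a random linear field of bounded size enforces this symmetry.

### B.1 Symmetry of Overlaps

**Lemma 14.** *Let $\mu$ be a probability on the unit ball of $\mathbb R^D$, and let $A$ be antisymmetric with spectral norm at most one. Let $h\sim\mathcal N(0,s^2I)$, and draw $\sigma^1,\sigma^2$ independently from the measure proportional to $e^{\langle h,\sigma\rangle}\mu(d\sigma)$. For every $\tau>0$,*
$$\mathbb E\langle\sigma^1,A\sigma^2\rangle^2\leq\frac1{s^2}+\frac2\tau+\frac{2(1+e^\tau)}s .$$

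*Proof.* Let $F(h)=\log\int e^{\langle h,\sigma\rangle}d\mu$. The tilted measure has mean $m=\nabla F$ and covariance $\Sigma=\nabla^2F$. Put $v=Am$ and $k=\|\Sigma^{1/2}A\Sigma^{1/2}\|$. Since $\langle v,m\rangle=0$, the expectation to be bounded is $\mathbb E[k^2+2v^\top\Sigma v]$.

The vector field $v$ has Jacobian $A\Sigma$, whose trace is zero. Gaussian integration by parts therefore gives $\mathbb E[\langle h,v\rangle f]=s^2\mathbb E\langle v,\nabla f\rangle$. Take $f=\langle h,v\rangle$ and integrate by parts once more:
$$\mathbb E\langle h,v\rangle^2=s^2\mathbb E\|v\|^2+s^4\mathbb E\operatorname{Tr}[(A\Sigma)^2]=s^2\mathbb E\|v\|^2-s^4\mathbb Ek^2 .$$
Thus $\mathbb Ek^2\leq s^{-2}$, and $|\mathbb E\langle v,\nabla f\rangle|\leq1/s$ whenever $|f|\leq1$.

Now choose $f=[F(h+\tau v)-F(h)]/\tau$, which lies in $[0,1]$. With $m'=\nabla F(h+\tau v)$,
$$\langle v,\nabla f\rangle=\tau^{-1}\langle m',v\rangle+\langle m'-m,A\Sigma v\rangle-v^\top\Sigma v .$$
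The tilt at $h+\tau v$ has density at most $e^\tau$ relative to the tilt at $h$. So the middle term is at most $e^\tau\|\Sigma^{1/2}A\Sigma v\|\leq e^\tau k$. It follows that $\mathbb E\,v^\top\Sigma v\leq\tau^{-1}+(1+e^\tau)/s$. ∎

### B.2 Gaussian Comparison

Put $t=t_\star$, $\rho_\ell=G^{(\ell)}G^{(\ell)\top}$ and $K=\lceil e^{(d-1)t^2N/2}\rceil$. Let $\mathcal U$ be a $\delta$-net of $\{U:X^\top U=M\}$ of cardinality $e^{O(N)}$. For $j\leq K$ and $U\in\mathcal U$, define
$$a(j,U)=\langle W^j,U\cdot G\rangle+\sqrt{d-1}\,z^j,\qquad b(j,U)=\sum_\ell\langle g_\ell^j,U_\ell\rho_\ell^{1/2}\rangle,$$
where $W^j,z^j,g^j_\ell$ are independent and standard Gaussian.

Both processes have variance $d$ and are independent across $j$. For the same $j$ and $Q=U^\top U'$, the covariance of $a$ minus that of $b$ is
$$\Delta=\langle G,Q\cdot G\rangle+d-1-\sum_\ell\operatorname{Tr}(\rho_\ell Q_\ell).$$
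On $[-1,1]^d$ we have $\prod_\ell x_\ell+d-1\geq\sum_\ell x_\ell$, as one checks at the vertices. Diagonalizing shows that $\Delta\geq0$ when all $Q_\ell$ are symmetric. In general, $\Delta\geq-C\|Q-Q^\top\|$.

With $h$ as in Lemma 14, consider
$$\phi(u)=\frac1{\omega N}\mathbb E\log\sum_{j,U}\exp\Big(\omega\sqrt N\big(\sqrt u\,a+\sqrt{1-u}\,b\big)+\frac{\langle h,U\rangle}{\|U\|}\Big).$$
Integration by parts gives $\phi'(u)\leq C\omega\,\mathbb E\|Q-Q^\top\|$, where $Q$ is the overlap of two samples from the associated Gibbs measure. Each entry of $Q-Q^\top$ is an antisymmetric bilinear form in these samples. By Lemma 14, applied given $a$ and $b$, the expectation vanishes as $s\to\infty$, uniformly in $N$ and $u$.

The field $h$ changes $\phi$ by at most $s^2/(2\omega N)$. Replacing the sum by its largest term costs at most $C/\omega$. Letting $N$, then $s$, then $\omega$ tend to infinity yields
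$$\mathbb E\max a\leq\mathbb E\max b+o(\sqrt N). \tag{11}$$

### B.3 Evaluation of the Two Maxima

Choosing $j$ to maximize $z^j$ shows that
$$\frac{\mathbb E\max a}{\sqrt N}\geq\frac{\mathbb E\max_{\mathcal U}\langle W,U\cdot G\rangle}{\sqrt N}+(d-1)t-o(1). \tag{12}$$

For $g$ standard Gaussian in dimension at most $n$, $x\geq0$ and $q\in[0,1)$, we claim that
$$\log\mathbb Ee^{x\|g\|}\leq\frac{x^2}2+x\sqrt{n(1-q)}+\frac n2J(q). \tag{13}$$
Indeed, $x\|g\|\leq p\|g\|^2/2+x^2/(2p)$ bounds the left side by $x^2/(2p)-\frac n2\log(1-p)$. When $n\psi(p)=x^2$, this equals the right side of (13) at $q=p$. Differentiating in $q$ shows that this is where the right side is smallest.

By (7) and a singular value decomposition, $\max_Ub(1,U)\leq z+\sum_{\ell,i}\sigma_{\ell i}\|g_{\ell i}\|$. Here the $\sigma_{\ell i}$ are the $r_\ell$ singular values of $(I-M_\ell^\top M_\ell)^{1/2}\rho_\ell^{1/2}$. The $g_{\ell i}$ are independent standard Gaussian vectors of dimension at most $n_\ell$, and $z$ is an independent centered Gaussian of variance $d-\sum\sigma_{\ell i}^2$. Using (13) with $q=q_\ell^\star$,
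$$\frac{\mathbb E\max b}{\sqrt N}\leq\frac{\log K+\log\mathbb Ee^{t\sqrt N\max_Ub(1,U)}}{tN}\leq\frac{(2d-1)t}2+\sum_{\ell,i}\sqrt{c_\ell(1-q_\ell^\star)}\,\sigma_{\ell i}+\frac1{2t}\sum_\ell\gamma_\ell J(q_\ell^\star)+o(1).$$
By (4), the right side is $(d-1)t+B(G,M)+o(1)$. Combine this with (11) and (12), and let $\delta\to0$. ∎

## Appendix C. Proofs of Theorems 5 and 8

### C.1 A Good Fit from the Posterior Mean

Let $G$ be a balanced unit core, $t>t_\star$, $\beta=\beta(t)$ and $q=q(t)$. In addition to $T$, observe $\sqrt{u_\ell}X_\ell$ and $\sqrt{w_\ell}X_\ell X_\ell^\top$ in noise of variance $1/N$. By Proposition 3,
$$f_N\to\max_Q\Big\{\Phi_{\beta G}(Q)+\frac12\sum_\ell\big(u_\ell\operatorname{Tr}Q_\ell+w_\ell\|Q_\ell\|^2\big)\Big\}.$$
We work at $u_\ell=\epsilon$ and $w_\ell=0$, and call the data $Y$. Whenever $Y$ is involved, $o(1)$ refers to $N\to\infty$ followed by $\epsilon\to0$. By Lemma 13(d), the maximizers tend to $q$ as $\epsilon\to0$.

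Let $X^1,X^2,\dots$ be independent posterior samples. Apply (I2) and convexity, using the left derivative of the limit in $u_\ell$ and its right derivative in $w_\ell$:
$$\mathbb E\operatorname{Tr}X_\ell^{1\top}X_\ell^2\geq r_\ell q_\ell-o(1),\qquad\mathbb E\|X_\ell^{1\top}X_\ell^2\|^2\leq r_\ell q_\ell^2+o(1). \tag{14}$$
Hence $\mathbb E\|X^{1\top}X^2-q\|^2=o(1)$. The same holds for $X^\top X^1$, since $X$ is itself a posterior sample.

Let $m=\mathbb E[X|Y]$ and let $\tilde U$ be its polar factor. Up to errors which are $o(1)$ in $L^2$,
$$m=\sqrt q\,\tilde U,\qquad X^\top\tilde U=\sqrt q,\qquad\mathbb E[X\cdot G|Y]=m\cdot G. \tag{15}$$
The first two relations follow from $m^\top m\approx X^\top m\approx q$. For the third, expand the squared difference: each of the resulting scalar products has mean $\bar q+o(1)$.

Put $\tilde X=(X_1^1,\dots,X_d^d)$, so that $m\cdot G=\mathbb E[\tilde X\cdot G|Y]$. Integration by parts in $W$ gives
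$$\frac{\mathbb E\langle W,m\cdot G\rangle}{\sqrt N}=\beta\sum_{k=1}^d\mathbb E\langle\tilde X\cdot G,\ X^k\cdot G-X^{d+1}\cdot G\rangle=\beta\bar q\sum_k\frac{1-q_k}{q_k}+o(1).$$
The signal contributes $\mathbb E\langle P,m\cdot G\rangle=\beta\bar q+o(1)$. Since $\beta\sqrt{\bar q}=t$ and $t(1-q_k)/q_k=\sqrt{\gamma_k(1-q_k)}$, we get $\mathbb E\langle T,\tilde U\cdot G\rangle=E(t)+o(1)$. Therefore
$$\liminf_N\mathbb E\max_U\langle T,U\cdot G\rangle\geq E(t). \tag{16}$$

### C.2 Proof of Theorem 5

The maximum in (16) is $1$-Lipschitz in $\beta$, so (16) also holds at $t=t_\star$. There $\Phi^*(\beta_\star G)=0$, and (9) transfers the bound $E_\star$ to pure noise. The upper bounds and the claim on $\hat G$ follow from (8), Proposition 6 and (5). If $r$ is not admissible, compactness gives $\max_GB(G,0)<E_\star$. ∎

### C.3 Localization of the Maximizers

Suppose $\Phi^*(H)=0$. By (9), (8) and Proposition 6,
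$$\langle H,M\cdot G\rangle+e(G,M)\leq\limsup_N\mathbb E\max_U\langle T,U\cdot G\rangle\leq B(G,0). \tag{17}$$
This holds for unit cores $G$ of every size, with the constants belonging to that size.

Let $r$ be admissible and let the data have core $\lambda H$, with $\lambda\geq0$. Applying Theorem 5 on the orthogonal complement of $X$ gives $\Lambda(T)\geq E_\star-o(1)$. By (8), the pair $(\hat G,X^\top\hat U)$ therefore approaches the compact set
$$\mathcal A_\lambda=\{(G,M):\ \lambda\langle H,M\cdot G\rangle+e(G,M)\geq E_\star\}.$$
For $\lambda<1$, (17) bounds the expression in this definition by $\lambda E_\star+(1-\lambda)e(G,M)$. So $e(G,M)=E_\star$ on $\mathcal A_\lambda$, and (5) forces $G$ to be balanced and $M=0$. We have shown that
$$\lambda<1\ \Longrightarrow\ \Lambda(T)\to E_\star\ \text{ and }\ X^\top\hat U\to0. \tag{18}$$

### C.4 Proof of Theorem 8

Lemma 13(d) gives $\beta_{\rm IT}=\beta_\star$, and part 1 is (18).

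For the optimality bounds, condition on $Y$ and apply the Cauchy–Schwarz inequality. By (15), $\mathbb E\langle X\cdot G,S\rangle\leq\sqrt{\bar q}+o(1)$. By (14),
$$\mathbb E\|X_\ell^\top U_\ell\|^2=\mathbb E\big\langle\mathbb E[X_\ell X_\ell^\top|Y],U_\ell U_\ell^\top\big\rangle\leq r_\ell q_\ell+o(1).$$

The function $\beta\mapsto\Lambda(T)$ is convex, with subgradient $\langle X\cdot G,\hat U\cdot\hat G\rangle$. The bound just proved applies to the mean of this subgradient. On the other hand, $dE/d\beta=\sqrt{\bar q}$, because $q(t)$ is a critical point of $\beta\sqrt{\bar q}+\sum_\ell\sqrt{\gamma_\ell(1-q_\ell)}$.

Integrating from $\beta_\star$ gives $\limsup\mathbb E\Lambda(T)\leq E(t)$. With (16), this proves $\Lambda(T)\to E(t)$. Convexity then gives $\langle X\cdot G,\hat U\cdot\hat G\rangle\to\sqrt{\bar q}$.

Conditioning on $Y$ and using (15) once more, $\mathbb E\langle\tilde U\cdot G,\hat U\cdot\hat G\rangle=1-o(1)$. Since $G$ is balanced,
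$$\|(I-\hat U_\ell\hat U_\ell^\top)\tilde U_\ell\|^2\leq r_\ell\|\tilde U\cdot G-\hat U\cdot\hat G\|^2,$$
and the right side has mean $o(1)$. The limit of the principal angles now follows from $X^\top\tilde U\approx\sqrt q$. ∎

## Appendix D. Proof of Proposition 11

In this appendix $t=t_\star$, $q=q^\star$, $G_\star=\beta_\star G$ and $\xi(Q)=\langle G_\star,Q\cdot G_\star\rangle$. Let $\mathcal B_\delta(R)$ be the set of frames $X'$ of rank $r$ with $\|X^\top X'-R\|\leq\delta$. For *pure noise* data, define
$$\Gamma(R)=\lim_{\delta\downarrow0}\limsup_N\frac1N\mathbb E\log\int_{\mathcal B_\delta(R)}L_{G_\star}(X')\,dX' .$$
This function is upper semicontinuous. Adding a signal $X\cdot H$ to the data adds $\langle H,R\cdot G_\star\rangle$ to the limit. We will study the compact set
$$\mathcal S(H)=\{R:\ \langle H,R\cdot G_\star\rangle+\Gamma(R)\geq0\}.$$

### D.1 From Near-Maximizers to Likelihood Mass

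We show that $R=M\sqrt q$ satisfies
$$\Gamma(R)\geq t\,(e(G,M)-E_\star). \tag{19}$$
Since $R\cdot G_\star=t\,M\cdot G$, the hypothesis of the proposition then gives $R\in\mathcal S(H)$.

Let $U$ maximize $\langle W,U\cdot G\rangle$ over an $\eta$-net of $\{U:X^\top U=M\}$ of cardinality $e^{O(N)}$. Let $\mathcal E_\ell$ be a subspace of fixed dimension containing, and chosen as a function of, the columns of $X_\ell$, $U_\ell$ and $W^{(\ell)}\bigotimes_{k\neq\ell}U_k$. For a frame $V$ orthogonal to $\mathcal E$, put
$$X'=\sqrt q\,U+\sqrt{1-q}\,V,\qquad\text{so that }X^\top X'=R.$$

Expand $X'\cdot G_\star$ according to the number of factors $V_\ell$. The terms are mutually orthogonal. The constant term is $t\,U\cdot G$. The linear terms are orthogonal to $W$ and have total squared norm $\sum_\ell\gamma_\ell q_\ell$. Call the remainder $\Xi(V)$. Then
$$\frac1N\log L_{G_\star}(X')=\frac{t\langle W,U\cdot G\rangle}{\sqrt N}-\frac12\Big(t^2+\sum_\ell\gamma_\ell q_\ell\Big)+\frac1N\log L_\Xi(V). \tag{20}$$
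We claim that $\mathbb E\log Z_\Xi\geq-o(N)$, where $Z_\Xi=\int L_\Xi(V)\,dV$.

First fix $U$ and $\mathcal E$, and consider the planted model $Y=\Xi(V)+W'/\sqrt N$ with fresh noise $W'$. Proposition 3 applies, with covariance function $\xi(q+(1-q)Q)-t^2-\sum_\ell c_\ell q_\ell\operatorname{Tr}Q_\ell$. The scalar identity
$$J(q+(1-q)x)=J(q)+J(x)+qx$$
shows that its potential is $\Phi_{G_\star}(q+(1-q)Q)$. By Lemma 13(d), the only maximizer is $Q=0$. Hence $\mathbb E\|\mathbb E[\Xi|Y]\|^2\to0$ by (I2).

The function $y\mapsto N^{-1}\log Z_\Xi(y)$ is convex, its gradient at $Y$ is $\mathbb E[\Xi|Y]$, and its mean at $Y$ is nonnegative. So any random $Y'$ coupled with $Y$ satisfies
$$N^{-1}\mathbb E\log Z_\Xi(Y')\geq-o(1)\,(\mathbb E\|Y'-Y\|^2)^{1/2}. \tag{21}$$
By rotation invariance, the $o(1)$ does not depend on $U$ or $\mathcal E$.

Return to the actual, random $U$. Split $W=W_1+W_2$, where $W_1$ is the projection on the span of the rank-one tensors with at most one factor outside the ranges of $U$. Then $\mathcal E$ is determined by $(U,W_1)$, and $\langle W,\Xi(V)\rangle=\langle W_2,\Xi(V)\rangle$.

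The mean relative entropy of the law of $W$ given $U$, with respect to the Gaussian law, equals the entropy of $U$, which is $O(N)$. By the chain rule, the same bound holds for the law of $W_2$ given $(U,W_1)$, on the subspace where $W_2$ lives. The transport inequality couples $W_2/\sqrt N$ with the projection of $Y$ on this subspace, at mean squared distance $O(1)$. The claim follows from (21).

Finally, a uniform frame can be written $B+V(I-B^\top B)^{1/2}$. Here $B$ is its projection on $\mathcal E$, and $V$ is an independent uniform frame orthogonal to $\mathcal E$. The matrix $B_\ell$ has density $e^{o(N)}\det(I-B_\ell^\top B_\ell)^{n_\ell/2-O(1)}$ in a space of fixed dimension.

Restrict the integral defining $\Gamma$ to $\|B-\sqrt q\,U\|\leq\eta$. Use (20), the claim and the Lipschitz bound of Appendix A.1, and let $\eta\to0$. This gives
$$\Gamma(R)\geq t\,e(G,M)-\frac12\Big(t^2+\sum_\ell\gamma_\ell q_\ell\Big)+\frac12\sum_\ell\gamma_\ell\log(1-q_\ell).$$
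By (4) and the identity $tE_\star=t^2+\sum_\ell\gamma_\ell q_\ell$, this is (19).

### D.2 A Subgradient Relation

By (I1), every core $H'$ of the same size as $H$ satisfies
$$\langle H',R\cdot G_\star\rangle+\Gamma(R)\leq\Phi^*(H'). \tag{22}$$
If $\Phi^*(H)=0$ and $R\in\mathcal S(H)$, there is equality at $H'=H$. Thus $R\cdot G_\star$ is a subgradient of $\Phi^*$ at $H$. Now $\Phi^*$ is a maximum of convex quadratic functions, over a set of $Q$ which can locally be taken compact. Danskin's theorem gives
$$R\cdot G_\star\in\operatorname{conv}\{Q\cdot H:\ Q\in\mathcal M(H)\}\qquad\text{for all }R\in\mathcal S(H). \tag{23}$$
This proves part 1.

### D.3 Perturbation of the Likelihood

Let $b$ be either zero or the map $b(X')=\big(\frac{t}{q_\ell\sqrt{dr_\ell}}X'_\ell X_\ell'^\top\big)_\ell$. Write $\langle b(X^1),b(X^2)\rangle=\zeta(X^{1\top}X^2)$, and set
$$\Xi_u(X')=\big(\sqrt{1-u}\,X'\cdot G_\star,\ \sqrt u\,b(X')\big).$$
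Define $\Gamma_u$ like $\Gamma$, with $L_{\Xi_u}$ in place of $L_{G_\star}$.

**Lemma 15.** *Let $\Phi^*(H)=0$ and $R\in\mathcal S(H)\setminus\{0\}$. As $\epsilon\downarrow0$,*
$$\Gamma_\epsilon(R)\geq\Gamma(R)-\frac\epsilon2\sup_{Q\in\mathcal S(G_\star)\setminus\{0\}}(\zeta-\xi)(Q)-o(\epsilon).$$

*Proof.* Fix a small $\eta>0$. Let $z(X')$ be the unit vector proportional to $X'-XR$, and let $p$ be the perturbation of Lemma 12. Multiplying $L_{\Xi_u}$ by $e^{p(z(X'))}$ changes the normalized log-integral by $o(1)$ in mean.

Let $\nu_u$ be the resulting probability density on $\mathcal B_\delta(R)$, and let $Q=X^{1\top}X^2$ for two independent samples from it. Integration by parts shows that the $u$-derivative of the mean normalized log-integral is $-\frac12\mathbb E(\zeta-\xi)(Q)$.

We work along a subsequence of $N$ realizing the upper limit which defines $\Gamma$ at this $\delta$. It suffices to prove that, for $\epsilon,\delta$ small enough and $N$ large, uniformly in $u\leq\epsilon$,
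$$\mathbb P(\|Q\|\leq\eta)\leq\eta,\qquad\mathbb P(\operatorname{dist}(Q,\mathcal S(G_\star))\geq\eta)\leq\eta. \tag{24}$$
Indeed, $Q$ is then within $\eta$ of a nonzero point of $\mathcal S(G_\star)$ with probability at least $1-2\eta$. We integrate over $u$, and let $\delta$, then $\epsilon$, then $\eta$ tend to zero.

*First bound.* We have $\langle X^1-XR,X^2-XR\rangle=\sum_\ell\operatorname{Tr}Q_\ell-\|R\|^2+O(\delta)$. Since $R\neq0$, the event $\|Q\|\leq\eta$ forces $\langle z(X^1),z(X^2)\rangle\leq-\eta$ when $\eta$ and $\delta$ are small. Lemma 12 applies.

*Second bound.* Let $X$ be uniform and put $T=X\cdot H+W/\sqrt N$, with the same $W$ as in $\nu_u$. For the rest of the proof, likelihoods are evaluated at $T$.

On $\mathcal B_\delta(R)$, the function $\log\nu_u-\log L_{G_\star}$ is a constant plus a term whose supremum norm has mean at most $C(\sqrt\epsilon+\delta)N$. Since $R\in\mathcal S(H)$, we also have $\mathbb E\log\int_{\mathcal B_\delta(R)}L_{G_\star}\geq-C\delta N$. Consequently
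$$\mathbb E\log\frac{\nu_u(X^1)}{L_{G_\star}(X^1)}\leq C(\sqrt\epsilon+\delta)N. \tag{25}$$

Use uniform frames and pure noise as the reference measure. Given the auxiliary noise, $(X,T,X^1,X^2)$ has density $L_H(X)\nu_u(X^1)\nu_u(X^2)$. Compare its law with the law $\mathbb P'$ of density
$$\frac{L_H(X)\,L_{G_\star}(X^1)\,L_{G_\star}(X^2)}{Z_HZ_{G_\star}}.$$
By (I1), $\mathbb E\log Z_{G_\star}\leq\mathbb E\log Z_H=o(N)$. With (25), the relative entropy $D$ of the true law with respect to $\mathbb P'$ is at most $C(\sqrt\epsilon+\delta)N$.

Under $\mathbb P'$, the pair $(X^1,T)$ follows the spiked model with core $G_\star$, and $X^2$ is a posterior sample. Cover the overlaps at distance at least $\eta$ from $\mathcal S(G_\star)$ by finitely many balls, on each of which the mean normalized log-integral of $L_{G_\star}$ has a negative upper limit.

Combine Gaussian concentration with the bound $\mathbb P'(Z_{G_\star}\leq e^{-xN})\leq e^{-xN}$, valid for every $x>0$. The second event in (24) then has $\mathbb P'$-probability at most $e^{-\kappa N}$, where $\kappa$ depends on $\eta$ but not on $\epsilon$ or $\delta$. By the entropy inequality, its true probability is at most $(D+\log2)/(\kappa N)$. This is below $\eta$ for small $\epsilon$ and $\delta$. ∎

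### D.4 The Self-Overlaps of an Indecomposable Core

Let $G$ be indecomposable, so that $\mathcal M(G_\star)=\{0,q\}$ by Lemma 13(d). We prove that
$$\xi(R)=t^2\qquad\text{for all }R\in\mathcal S(G_\star)\setminus\{0\}. \tag{26}$$

Take the nonzero choice of $b$, for which $\zeta(R)=\frac{t^2}d\sum_\ell\frac{\|R_\ell\|^2}{r_\ell q_\ell^2}$. The function $g=\zeta-\xi$ vanishes on $\mathcal M(G_\star)$. By Proposition 3, the planted model with signal $\Xi_\epsilon$ has $f_N\to\max(\Phi_{G_\star}+\epsilon g/2)=o(\epsilon)$. Restricting its likelihood integral to $\mathcal B_\delta(R)$ gives
$$\xi(R)+\epsilon g(R)+\Gamma_\epsilon(R)\leq o(\epsilon).$$
Suppose $g$ had a positive maximum on $\mathcal S(G_\star)$, attained at $R\ne0$. Lemma 15 with $H=G_\star$ would give $\epsilon g(R)/2\leq o(\epsilon)$, which is absurd. Hence $\zeta\leq\xi$ on $\mathcal S(G_\star)$.

Let $R\in\mathcal S(G_\star)$ be nonzero. By (23), $R\cdot G=\alpha\bar qG$ for some $\alpha\in[0,1]$. Thus $0<\zeta(R)\leq\xi(R)=\alpha t^2$. Since $G$ has full multilinear rank, every $R_\ell$ is invertible.

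For a balanced unit core and square matrices $A_\ell$, we have $\|A\cdot G\|^2\geq\prod_\ell|\det A_\ell|^{2/r_\ell}$. This is Jensen's inequality for the random indices in the proof of Lemma 13(d), with $Q=A^\top A$. Apply it to $A=R^{-1}$, and then use the inequality of arithmetic and geometric means:
$$\alpha^2\leq\prod_\ell\frac{|\det R_\ell|^{2/r_\ell}}{q_\ell^2}\leq\Big(\frac{\zeta(R)}{t^2}\Big)^d\leq\alpha^d .$$
Since $d\geq3$, this forces $\alpha=1$, which proves (26).

### D.5 Conclusion

Let $R=M\sqrt q\neq0$, which belongs to $\mathcal S(H)$ by Appendix D.1. Lemma 15 with $b=0$, together with (26), gives $\Gamma_\epsilon(R)\geq\Gamma(R)+\epsilon t^2/2-o(\epsilon)$. As in (22), fact (I1) gives
$$\sqrt{1-\epsilon}\,\langle H,R\cdot G_\star\rangle+\Gamma_\epsilon(R)\leq\Phi^*(H)=0 .$$
Subtract $\langle H,R\cdot G_\star\rangle+\Gamma(R)\geq0$, divide by $\epsilon$ and let $\epsilon\to0$. We obtain $\langle H,R\cdot G_\star\rangle\geq t^2$, which is part 2. ∎

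## Appendix E. Proof of Theorem 9

Put $H=\beta_{\rm IT}H_\circ$, so that $\Phi^*(H)=0$, and let the data have core $\lambda H$. The inequality $\beta_{\rm ML}\geq\beta_{\rm IT}$ is (18).

### E.1 Sufficiency of the Condition

Suppose (6) is an equality. Then $q^\star\Pi\in\mathcal M(H)$. By Lemma 13(b), $\Pi\cdot H$ is a balanced core of size $\theta r$. Its norm $\sqrt\theta\beta_\star$ is the threshold for that size.

Let $\lambda>1$. Project each mode of $T$ orthogonally to the columns of $X_\ell(I-\Pi_\ell)$. This leaves a spiked model with core $\lambda\Pi\cdot H$. By Theorem 8, with high probability there is a frame $U$ of rank $\theta r$ such that $\|U^\top\cdot T\|\geq\sqrt\theta E_\star+\kappa$.

If $\theta<1$, let $G'$ be a balanced unit core of size $(1-\theta)r$. On the orthogonal complement of $X$, apply Theorem 5 to the normalized direct sum of $k$ copies of $G'$. We obtain $k$ mutually orthogonal frames $U^j$ whose values $\langle T,U^j\cdot G'\rangle$ have average $\sqrt{1-\theta}E_\star+o(1)$. By Theorem 5 for $G'$, none of these values is asymptotically larger. So they all converge to $\sqrt{1-\theta}E_\star$.

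One of these frames satisfies $\|U^\top U^j\|^2\leq C/k$. It is then within $C/\sqrt k$ of a frame orthogonal to $U$. Joining that frame to $U$ gives
$$\Lambda(T)^2\geq(\sqrt\theta E_\star+\kappa)^2+(1-\theta)E_\star^2-C/\sqrt k-o(1).$$
Taking $k$ large, we see that $\Lambda(T)$ exceeds $E_\star$ by a constant, whether or not $\theta=1$. Since $\langle P,\hat U\cdot\hat G\rangle\geq\Lambda(T)-\Lambda(W/\sqrt N)$, the overlap $X^\top\hat U$ stays away from zero. Hence $\beta_{\rm ML}=\beta_{\rm IT}$.

### E.2 Necessity of the Condition

Because $e\leq E_\star$, we have $\langle H,M\cdot G\rangle\geq0$ on $\mathcal A_\lambda$, and these compact sets decrease to $\mathcal A_1$ as $\lambda\downarrow1$. By (17), all cores in $\mathcal A_1$ are balanced. For $\lambda$ close to one, the unfoldings of the cores in $\mathcal A_\lambda$ thus have singular values bounded below, and (5) gives
$$\kappa\|M\|^2\leq\lambda\langle H,M\cdot G\rangle\leq C\|M\|^d\qquad\text{on }\mathcal A_\lambda .$$
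So the nonzero overlaps in $\mathcal A_\lambda$ are uniformly bounded away from zero.

If $\beta_{\rm ML}=\beta_{\rm IT}$, every $\mathcal A_\lambda$ with $\lambda>1$ contains such an overlap. By compactness, there is $(G,M)\in\mathcal A_1$ with $M\neq0$.

After orthogonal changes of basis, write $G=\bigoplus_k\sqrt{\theta_k}\,G_k$. Here $G_k$ is an indecomposable balanced unit core of size $\theta_kr$, and $\sum_k\theta_k=1$. Split $M$ into the corresponding column blocks $M^k$. Then
$$E_\star\leq\sum_k\sqrt{\theta_k}\,\big[\langle H,M^k\cdot G_k\rangle+e(G_k,M^k)\big].$$
By (17), each bracket is at most $\sqrt{\theta_k}E_\star$. All these bounds are therefore equalities.

Choose $k$ with $M^k\neq0$ and put $\theta=\theta_k$. Proposition 11, applied with size $\theta r$, provides $Q^j\in\mathcal M(H)$ and positive weights $\alpha_j$ of sum one such that
$$\sqrt\theta\,t_\star\,M^k\cdot G_k=\sum_j\alpha_j\,Q^j\cdot H,\qquad\sum_j\alpha_j\langle H,Q^j\cdot H\rangle\geq\theta t_\star^2 .$$
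Unfold the first identity along mode $\ell$ and multiply by $H^{(\ell)\top}$. By (10), the matrix $\sum_j\alpha_j\psi(Q_\ell^j)$ has rank at most $\theta r_\ell$. Its terms are positive semidefinite, so each $Q_\ell^j$ has rank at most $\theta r_\ell$.

Lemma 13(c) and the second relation now force $Q^1=q^\star\Pi$, with projectors of ranks $\theta r_\ell$ and $\bar q^\star\|\Pi\cdot H\|^2=\theta t_\star^2$. This is equality in (6). If $\theta<1$, the other summands of $G$ form a balanced core of size $(1-\theta)r$. Part 1 is proved.

### E.3 Suboptimality for Unbalanced Cores

Let $S=\max_{Q\in\mathcal M(H)}\langle H,Q\cdot H\rangle$, which is positive by (3). If $H$ is not balanced, Lemma 13(b) and (c) give $S<t_\star^2$. By part 1 of Proposition 11,
$$0\leq\langle H,M\cdot G\rangle\leq S/t_\star<\sqrt S\qquad\text{on }\mathcal A_1 .$$
By compactness, $\limsup\mathbb E\langle P,\hat U\cdot\hat G\rangle^2<S$ for all $\lambda>1$ close enough to one.

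On the other hand, $\Phi^*(\lambda H)\geq(\lambda^2-1)S/2$ and $\Phi^*(H)=0$. Convexity in $\lambda^2$ and (I2) give $\liminf\mathbb E\|\mathbb E[P|T]\|^2\geq S$ for every $\lambda>1$. Part 2 follows from the identities
$$\min_a\|P-a\hat T\|^2=\|P\|^2-\langle P,\hat U\cdot\hat G\rangle^2,\qquad\mathbb E\|P-\mathbb E[P|T]\|^2=\|P\|^2-\mathbb E\|\mathbb E[P|T]\|^2 .\qquad∎$$
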